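# The Bit Cost of Vertically Distributed Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertically distributed feature selection must detect redundancy between features that no machine sees together. Abbasi Zadeh, Ghadiri, Mirrokni and Zadimoghaddam (2017) do this by maximizing a diversity objective built on the normalized variation of information. Their algorithm ships whole columns to a master and has approximation ratio about $1/4$, or $8/25$ with replication. In this paper, we ask how many bits a given ratio requires. Suppose there are $d$ instances and at most $q$ values per feature, and let $Q=\min(q,\sqrt d)$. We prove that about $Q^s$ bits let two machines approximate a feature distance with ratio $s$, and no better, however many rounds they use. The same tradeoff holds for selection when the features are placed arbitrarily. Under random placement there is a threshold, which tends to $1/4$ as more features are selected. Ratios below it can be reached by sending only names and scores. Every ratio above it needs $Q^{\Omega(1)}$ bits.

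## Introduction

Filter methods for feature selection look for features that are informative about the class and different from one another. When a dataset is divided among machines by columns, relevance can be computed locally. Redundancy depends on the joint distribution of two columns, and these usually lie on different machines.

The DDisMI algorithm of Abbasi Zadeh et al. (2017) handles this by moving the data. It places the features at random on $m$ machines, and each machine greedily chooses $k$ of them and sends them to a master. Such a summary is small when measured in features. However, each feature has one entry per instance, so the algorithm sends about $mkd\log q$ bits.

It is natural to ask how much of this is necessary. Results on general metrics do not say, because the answer depends on the particular distance between features. This distance ignores the names of the values, and its joint entropy term is not an inner product of the two columns.

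### Our Contributions

Let $Q=\min(q,\sqrt d)$ and $0<s<1$. We obtain three results.

- **The cost of a distance.** With $Q^s$ bits, up to logarithmic factors, two machines can approximate the distance between their features with ratio $s-\epsilon$. No protocol with $Q^s$ bits achieves ratio $s+\epsilon$. The guarantee is multiplicative, even for nearly identical features.
- **The cost of selection.** For arbitrary placement of $n\gg k$ features, ratio $s$ again corresponds to $Q^s$ bits, up to a factor $n^2$ and logarithms. For unrestricted alphabets this is $d^{s/2}$. One-round protocols, the class to which DDisMI belongs, need about $d^s$ bits or more.
- **A threshold for random placement.** Let $\beta_k=\lfloor k^2/4\rfloor/(k(k-1))$, which decreases to $1/4$. If the machines hold enough features, expected ratio $\beta_k-\epsilon$ needs no distance between machines at all. With many machines, every ratio above $\beta_k$ needs $Q^{\Omega(1)}$ bits, and we determine the exponent within a factor of two. For $k\ge5$, the two guarantees of DDisMI therefore lie on opposite sides of the threshold.

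## Related Work

**Distributed Diversity Maximization.** Composable core-sets for diversity were introduced by Indyk et al. (2014). They were applied to feature selection by Abbasi Zadeh et al. (2017) and Ghadiri and Schmidt (2019). These works count the points that are sent.

**Dependence Between Two Columns.** Indyk and McGregor (2008) studied dependence between separately observed columns in streams. Hadar et al. (2019) determined the communication needed to estimate a correlation. Andoni, Malkin, and Shekel Nosatzki (2019) test independence with $\tilde O(\sqrt q)$ bits given enough samples, and prove a one-way lower bound of $\Omega(\sqrt q)$.

The closest interactive bounds we know concern collisions, which are instances that agree in both columns. Göös and Jain (2022) proved an $\Omega(d^{1/12})$ bound for distinguishing one-to-one from two-to-one inputs. Yang and Zhang (2024) proved $\tilde\Omega(d^{1/4})$ for finding a collision. One-to-one and two-to-one inputs differ by only $O(1/\log d)$ in normalized variation of information, and $O(d^{1/4}\log d)$ bits separate them. Our lower bounds hold for constant ratios and approach $q$ and $\sqrt d$.

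**Techniques.** Truncating small probabilities to approximate an entropy is due to Batu et al. (2005). Valiant (2011) and Wu and Yang (2016) used moment matching for sample lower bounds. Our refinement of protocols follows the density-restoring idea of Göös, Pitassi, and Watson (2017), which Fei, Minzer, and Wang (2025) combined with global hypercontractivity. Our Lemma 1 is related to the Fourier growth bounds of Girish et al. (2023) for unbiased bits. Estimating average distances by sampling goes back to Indyk (1999).

## Modeling Feature Selection as a Communication Problem

A dataset consists of $n$ features in $[q]^d$ and a class label vector $L$. Entropies are empirical and logarithms are natural. Write $V(X,Y)=H(X|Y)+H(Y|X)$. The normalized variation of information is

$$\mathrm{VI}(X,Y)=\frac{V(X,Y)}{H(X,Y)}=\frac{2V(X,Y)}{H(X)+H(Y)+V(X,Y)}.\tag{1}$$

Fix $\lambda\in(0,1]$. Following Abbasi Zadeh et al. (2017), two distinct features are at distance

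$$\mathrm{Dist}(X,Y)=\lambda\,\mathrm{VI}(X,Y)+\tfrac{1-\lambda}{2}\big(\mathrm{MI}(X,L)+\mathrm{MI}(Y,L)\big).$$

Here $\mathrm{MI}(X,L)=I(X;L)/\sqrt{H(X)H(L)}$, we read $0/0$ as $0$, and $\mathrm{Dist}(X,X)=0$. Both $V$ and $\mathrm{Dist}$ satisfy the triangle inequality. Let $\mathrm{Div}(S)$ be the sum of the pairwise distances in $S$, and let $\mathrm{OPT}$ be its maximum over sets of size $k\ge2$.

**Definition 1.** *In a protocol, each of $m$ machines knows its own features, $L$, the placement, and shared random bits. The machines broadcast messages, and a master that sees these messages names $k$ features $S$. The cost is the worst-case total number of bits. The protocol has ratio $\beta$ if $\mathbb E\,\mathrm{Div}(S)\ge\beta\,\mathrm{OPT}$ on every dataset. It has one round if all messages are sent simultaneously.*

Under *random placement with multiplicity $C$*, each feature goes independently to $C$ random machines, and the expectation includes this choice. The notation $\tilde O$ hides factors polynomial in $\log(nd)$ and $1/\epsilon$, with $s$ fixed.

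## Algorithm ScoreSelect

We begin with a single distance. Full proofs of all theorems are in the appendix.

**Theorem 1.** *Let $0<s\le1$. Two machines holding $X$ and $Y$ can compute, with probability $1-\delta$, a number between $(1-\epsilon)s\,\mathrm{Dist}(X,Y)$ and $\mathrm{Dist}(X,Y)$, using $\tilde O(Q^s\log(1/\delta))$ bits.*

*Proof sketch.* The machines implicitly match values that occur on nearly the same instances, and then sample the remaining instances. They estimate conditional probabilities down to about $Q^{-s}$ and round smaller ones up. This preserves the logarithms on average with ratio $s$. □

The selection algorithm combines these estimates with a local score, which estimates the average distance from a feature to all the others.

**Algorithm 1: ScoreSelect**

```
Input: k, a number j in {1,...,k}, and s in [0,1].
1  The machine holding p computes w'(p), the sum of the
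   distances from p to its local features, times m/n.
2  If s > 0, estimate all distances by Theorem 1.
   If s = 0, take all estimates to be zero.
3  Choose a set P of j features maximizing
   (k-j) * (sum of w' over P) + (estimated diversity of P).
4  Return P and k-j uniformly random other features.
```

Define

$$f_k(s)=\max_{1\le j\le k}\frac{j(k-j)+s\,j(j-1)}{k(k-1)},\qquad\text{so that } f_k(0)=\beta_k.$$

**Theorem 2.**

*(a) For any placement, ratio $s-\epsilon$ is achievable with $\tilde O(n^2Q^s)$ bits.*

*(b) Suppose the placement is random and $n\ge Kmk\epsilon^{-2}\ln(n/\epsilon)$, where $K$ is an absolute constant. Then ratio $f_k(s)-\epsilon$ is achievable with $\tilde O(n^2Q^s)$ bits. Ratio $\beta_k-\epsilon$ is achievable in one round with $O(k\log(nd/\epsilon))$ bits per machine.*

The one-round algorithm runs in polynomial time. For $s>0$ we use exhaustive search in line 3. The factor $n^2$ can be reduced by first forming core-sets. For example, applying (a) with $s=1$ to the $mk$ candidates of DDisMI retains a $1-\epsilon$ fraction of its value with $\tilde O(m^2k^2Q)$ bits. For the five-valued features used in its experiments, the dependence on $d$ is then polylogarithmic.

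## Lower Bounds

In this section $s\in(0,1)$, $\epsilon>0$ and $k$ are fixed, $d$ is even, and $Q$ is sufficiently large. The bounds use no computational assumptions.

**Theorem 3.** *No two-machine protocol with $Q^s$ bits outputs a number between $(s+\epsilon)\,\mathrm{Dist}(X,Y)$ and $\mathrm{Dist}(X,Y)$ with probability $2/3$ on every input. If $q=d$, neither does a protocol with a single message of $d^s$ bits.*

*Proof sketch.* We draw the instances from a random table of joint probabilities. In the *near* case most of the mass is on a few large entries, and in the *far* case it is spread out. The two entry distributions agree in logarithmically many moments. We show that a short protocol depends on any one entry almost as a polynomial of logarithmic degree. The entries can therefore be replaced one at a time without being noticed. □

**Theorem 4.**

*(a) Fix $n>k$ and place one feature on each of $n$ machines. No protocol with $Q^s$ bits has ratio $s+k/n+\epsilon$. If $q=d$, neither does a one-round protocol with $d^s$ bits.*

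*(b) Let $s<1/2$ and fix a multiplicity $C$. There is $m_0=m_0(k,C,\epsilon)$ such that, for $m,n\ge m_0$, no protocol with $Q^s$ bits has ratio $f_k(2s)+\epsilon$ under random placement.*

Thus, under random placement, exponent $s$ buys a ratio between $f_k(s)$ and $f_k(2s)$. For $s\le1/2$ we have $f_k(s)\to1/(4(1-s))$ as $k\to\infty$. In this limit, the exponent needed for ratio $8/25$ is between $7/64$ and $7/32$.

## Conclusions

We determined the communication exponent of the feature distance at every approximation ratio, and the exponent of selection under arbitrary placement as $n/k$ grows. For random placement we located the ratio at which polynomial communication becomes necessary. The results are worst-case, and the lower bounds matter for features with many values. We have not closed the factor of two in the exponent above the threshold, and we have not shown that the one-round lower bound is attained.

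## Appendix

### Omitted proofs

We call the two machines Alice and Bob, and use the following standard tools.

**Fact 1** (Kane, Nelson, and Woodruff 2010; Jowhari, Sağlam, and Tardos 2011). *Suppose Alice and Bob hold subsets of a universe of size $M$. They can estimate the size of the symmetric difference within a factor $1\pm\epsilon$, and draw a uniform element of it if it is nonempty. This takes $\mathrm{poly}(\log M,1/\epsilon,\log(1/\delta))$ bits and fails with probability at most $\delta$.*

**Proof of Theorem 1.** View $X$ and $Y$ as partitions of the instances into cells. For an instance $\omega$, let $A$ and $B$ be its two cells, and put $a=|A|$, $b=|B|$ and $x=|A\cap B|$. Then

$$dV=\sum_\omega v(\omega),\qquad v(\omega)=\ln(ab/x^2)\in[0,2\ln d].$$

We run all subroutines with failure probability small enough for a union bound.

*Matching cells.* Fix shared coins with which Fact 1 estimates $|A\triangle B|$ within 10% for all of the at most $d$ intersecting pairs. Call such a pair *partners* if its estimate is at most $\min(a,b)/3$. Partners satisfy $|A\triangle B|\le0.38\min(a,b)$, so their intersection covers more than half of each. Hence a cell has at most one partner.

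Let $U$ be the set of instances whose two cells are not partners. On $U$ we have $|A\triangle B|\ge0.3x$. Since $ab\ge x(a+b-x)$, this gives $v\ge\ln1.3>1/4$, so

$$|U|\le4dV.\tag{2}$$

If $A$ has a partner $B^*$, put $A^\circ=A\triangle B^*$ and $\kappa_A=\psi(|A\setminus B^*|/|A\cap B^*|)$, where $\psi(y)=\ln(1+y)/y$ and $\psi(0)=1$. Otherwise put $A^\circ=A$ and $\kappa_A=0$. Define $B^\circ$ and $\kappa_B$ symmetrically, and write $a^\circ=|A^\circ|$ and $b^\circ=|B^\circ|$.

We have $A\cap U\subseteq A^\circ\subseteq U$ and $a^\circ\le a$. An instance lies in at most two of the sets $A^\circ$, so $\sum_Aa^\circ\le2|U|$. The same holds for $B$. The term $|A\cap B^*|\ln(a/|A\cap B^*|)$ equals $|A\cap U|\,\kappa_A$, and therefore

$$dV=\sum_{\omega\in U}\big(v(\omega)+\kappa_A+\kappa_B\big).\tag{3}$$

*Truncation.* Let $\gamma=\epsilon/(64\ln d)$ and $T=(Q/\gamma)^s$. On $U$, put

$$\tilde x=\max\big(x,\min(a^\circ,b^\circ)/T\big),\qquad \tilde v=\ln(ab/\tilde x^2)\in[0,v].$$

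Define $\tilde V$ by replacing $v$ with $\tilde v$ in (3).

Call $\omega\in U$ *typical* if $x\ge\gamma\max(a^\circ b^\circ/|U|,\,a^\circ/q,\,b^\circ/q)$. Summing these thresholds over all pairs of cells shows that at most $8\gamma|U|$ instances are atypical. By (2), their terms $v$ add up to at most $\epsilon dV$.

For a typical instance,

$$a^\circ b^\circ/x^2\le\min(d/\gamma,\,q^2/\gamma^2)\le T^{2/s}.$$

If $\tilde x>x$, then $a^\circ b^\circ/\tilde x^2\ge T^2$. Since $ab\ge a^\circ b^\circ$, we get $\tilde v\ge sv$ on every typical instance. Hence $(1-\epsilon)sV\le\tilde V\le V$.

*Sampling from $U$.* Let $g(a)=\lceil d^2/a\rceil$. Alice forms the set of triples $(\omega,\omega',i)$ with $\omega'\in A(\omega)$ and $1\le i\le g(a)$. Bob does the same with his cells. The number of triples that start with $\omega$ and lie in the symmetric difference is

$$h(\omega)=(a-x)g(a)+(b-x)g(b)+x\,|g(a)-g(b)|.$$

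On $U$ we have $d^2/5\le d^2|A\triangle B|/|A\cup B|\le h\le4d^2$. Outside $U$, the bounds $g(a)\le2d^2/a$ and $|g(a)-g(b)|\le2d^2|a-b|/(ab)$ give $h\le4d^2|A\triangle B|/x$. Thus the symmetric difference has size $Z\le12d^2|U|$.

If $Z=0$, then $V=0$. Otherwise let $\omega$ be the first entry of a uniform element of the symmetric difference. The variable

$$\mathbf 1_U(\omega)\,Z\,\big(\tilde v(\omega)+\kappa_A+\kappa_B\big)/h(\omega)$$

has mean $d\tilde V$. By (2), it lies between $0$ and $O(dV\ln d)$. The average of $\tilde O(1)$ copies therefore has error at most $\epsilon s\,dV$ with probability $0.9$.

*Evaluating a copy.* Let $\epsilon'=\epsilon s/\ln d$. The players test whether $\omega\in U$, and estimate $Z$ and $h(\omega)$ within $1\pm\epsilon'$ by Fact 1. They find the partner of $A$, if there is one, by testing Bob's cells at logarithmically many random elements of $A$. Fact 1 then estimates $a^\circ$. This gives $\kappa_A$ within $O(\epsilon')$, since $2|A\cap B^*|=a+|B^*|-a^\circ$ and $\psi$ is Lipschitz.

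Next they draw $\tilde O(T)$ uniform elements of $A^\circ$ and count those in $A\cap B$. By the Chernoff bound, this gives $\max(x,a^\circ/T)$ within $1\pm O(\epsilon')$. Doing the same for $B$ and taking the minimum gives $\tilde x$. The evaluation error is $O(\epsilon s\,dV)$.

Finally, the players exchange their marginal entropies and relevance terms, rounded to relative precision $\epsilon$. Expression (1) is increasing and concave in $V$ and vanishes at $0$, so it preserves the ratio. Scale the answer down by $1-O(\epsilon)$, rescale $\epsilon$, and take the median of $O(\log(1/\delta))$ runs. □

**Proof of Theorem 2.** With probability $1-\epsilon$, all estimates in line 2 lie between $(1-\epsilon)s\,\mathrm{Dist}$ and $\mathrm{Dist}$. Taking $j=k$ and rescaling $\epsilon$ proves (a).

For (b), use only the first copy of each feature, and let $j$ attain $f_k(s)$. Let $w(p)=\frac1n\sum_z\mathrm{Dist}(p,z)$, let $\Delta$ be the largest distance, and let $S^*$ be an optimal set. The triangle inequality gives

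$$(k-1)\Delta\le\mathrm{OPT}\le(k-1)\sum_{p\in S^*}w(p).\tag{4}$$

For the left side, extend a farthest pair arbitrarily. For the right side, use $\mathrm{Dist}(p,p')\le w(p)+w(p')$.

Given the machine of $p$, the score $w'(p)$ is a sum of independent terms in $[0,m\Delta/n]$, and its mean is $w(p)$. Hence $|w'(p)-w(p)|\le\epsilon(w(p)+\Delta/k)$ for all $p$, except with probability $2n\exp(-\epsilon^2n/(3mk))\le\epsilon$.

Let $F(P)$ be the objective of line 3 with $w$ in place of $w'$. By (4), the two objectives differ by at most $\epsilon(F(P)+\mathrm{OPT})$. Also by (4), the average of $F$ over the $j$-subsets of $S^*$ is at least $(1-\epsilon)f_k(s)\,\mathrm{OPT}$. The chosen set therefore has $F(P)\ge(f_k(s)-O(\epsilon))\,\mathrm{OPT}$. Over the randomness of line 4,

$$\mathbb E\,\mathrm{Div}(S)\ge\mathrm{Div}(P)+\frac{k-j}{n}\sum_{p\in P}\sum_{z\notin P}\mathrm{Dist}(p,z)\ge\Big(1-\frac{2k}{n}\Big)F(P).$$

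Rescaling $\epsilon$ gives the ratio. When $s=0$, line 3 chooses the $j$ highest scores. Each machine then sends only its best $j$ names, with scores rounded to relative precision $\epsilon$. □

We turn to the lower bounds. Let $\mu$ be the law of independent bits of mean $p$, and let $\chi_S(a)=\prod_{i\in S}(a_i-p)/\sqrt{p(1-p)}$. For a nonempty set $A$ of strings, put $D(A)=\ln(1/\mu(A))$ and $\hat A_S=\mathbb E[\chi_S\mid A]$. Call $A$ *global* if $\Pr[a_S=z\mid A]\le e^{3|S|}\mu(z)$ for all $S$ and $z$.

**Fact 2** (Keller, Lifshitz, and Marcus 2023, Theorem 1.5 with $r=e^3$). *There is an absolute constant $K_0$ such that, for every global $A$ and $1\le i\le D(A)/4$,*

$$\sum_{|S|=i}\hat A_S^2\le(K_0D(A)/i)^i.$$

By Parseval's identity, $\sum_S\hat A_S^2=e^{D(A)}$. Using this for the levels above $D(A)/4$, we get, for global $A$ and $0\le\rho\le e^{-4}$,

$$\sum_S\rho^{|S|}\hat A_S^2\le2e^{K_0\rho D(A)}.\tag{5}$$

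**Lemma 1.** *Let Alice and Bob hold independent strings $a,b\in\{0,1\}^N$ of independent bits with means $p_1$ and $p_2$, where $0<p_2\le p_1\le1/2$. Put $\bar a_i=(a_i-p_1)/(1-p_1)$ and $\bar b_i=(b_i-p_2)/(1-p_2)$. For a deterministic $c$-bit protocol with output $\Pi\in\{0,1\}$, let*

$$\Phi(\theta)=\mathbb E\Big[\Pi(a,b)\prod_i(1+\theta\bar a_i\bar b_i)\Big].$$

*There is an absolute constant $K_1$ such that, for every complex $\theta$ with $|\theta|p_1\le1/(2K_1)$,*

$$|\Phi(\theta)|\le2\exp(K_1c|\theta|p).$$

*Here $p=p_1$ if the transcript determines the output, and $p=p_2$ if only Alice speaks and Bob computes the output.*

**Proof.** Take $K_1=\max(K_0,e^4)$ and $\sigma=K_1|\theta|p\le1/2$. Let $\mu$ and $\nu$ be the laws of $a$ and $b$.

We reveal information in steps. A state consists of a set $I$ of coordinates on which both inputs are known, and a rectangle $A\times B$ of possible values on the other coordinates. When both $A$ and $B$ are global, we reveal the next bit of the protocol, or stop if there is none.

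Otherwise, suppose that $A$ is not global; the other case is symmetric. Choose an inclusion-maximal $S$ for which some $z$ satisfies

$$u:=\Pr[a_S=z\mid A]>e^{3|S|}\mu(z).$$

Reveal whether $a_S=z$. If it is, also reveal $b_S$ and move $S$ into $I$. In that case the restricted set $A$ is global, by maximality.

It follows that at least one of $A,B$ is global at all times. Every such repair shrinks a set or enlarges $I$, so the process stops.

Consider the potential

$$\Psi=e^{\sigma(D(A)+D(B))}\prod_{i\in I}|1+\theta\bar a_i\bar b_i|,$$

which is initially $1$. A protocol bit with conditional probabilities $u,1-u$ multiplies its expectation by at most $u^{1-\sigma}+(1-u)^{1-\sigma}\le2^\sigma$.

We claim that a repair does not increase the expectation. The answer "no" contributes $(1-u)^{1-\sigma}\le1-(1-\sigma)u$ to the multiplier. On the answer "yes", $D(A)$ falls by at least $3|S|$. Let $\pi$ be the law of $b_S$ given $B$. Revealing $b_S=y$ changes $D(B)$ by $\ln(\nu(y)/\pi(y))$. It multiplies the product in $\Psi$ by at most

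$$G(y)=\prod_{i\in S}(1+2|\theta|p)(1+|\theta|y_i).$$

Since $B$ is global, expanding this product gives

$$\mathbb E_\pi G\le\big((1+2|\theta|p)(1+e^3|\theta|p)\big)^{|S|}\le e^{\sigma|S|}.$$

The same bound holds for $\mathbb E_\nu G$. By Hölder's inequality, $\sum_yG(y)\pi(y)^{1-\sigma}\nu(y)^\sigma\le e^{\sigma|S|}$. As $S$ is nonempty, the answer "yes" contributes at most $ue^{-2\sigma}\le(1-\sigma)u$. This proves the claim. In the one-way case, $B$ is always a full cube and is never repaired, so the calculation is valid with $p=p_2$.

At the final state, therefore, $\mathbb E\Psi\le2^{\sigma c}$ and both sets are global. On the unrevealed coordinates,

$$\prod_{i\notin I}(1+\theta\bar a_i\bar b_i)=\sum_S\rho^{|S|}\chi_S(a)\chi_S(b),\qquad\text{where }|\rho|\le2|\theta|\sqrt{p_1p_2}.$$

If the transcript determines $\Pi$, the conditional expectation of $\Pi$ times this product has modulus at most $\sum_S|\rho|^{|S|}|\hat A_S\hat B_S|$. In the one-way case, Cauchy–Schwarz over $b$ bounds it by $(\sum_S|\rho|^{2|S|}\hat A_S^2)^{1/2}$, and $|\rho|^2\le|\theta|p_2$. By (5), with Cauchy–Schwarz in the first case, each bound is at most $2e^{\sigma(D(A)+D(B))}$. Hence $|\Phi(\theta)|\le2\,\mathbb E\Psi$. □

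**Lemma 2.** *Let $0<\eta<1$, $\Lambda>1$, and let $t\ge1$ be an integer. There are random variables $\xi^{\rm near},\xi^{\rm far}\in[0,\Lambda]$ with mean $1-\eta$ and the same first $t$ moments such that:*

- *$\xi^{\rm near}$ is either $0$ or at least $\Lambda'=\eta\Lambda/(5t^2)$;*
- *$\mathbb E[\xi^{\rm far}\mathbf 1(\xi^{\rm far}>1)]\le\eta$.*

**Proof.** Let $z_i=\cos(i\pi/t)$ for $0\le i\le t$, and let $z=\cosh(\sqrt\eta/t)$. Lagrange interpolation gives weights $c_i$ of sign $(-1)^i$ such that $P(z)=\sum c_iP(z_i)$ whenever $\deg P\le t$. Taking $P=1$ gives $\sum c_i=1$. Taking the Chebyshev polynomial of degree $t$ gives $\sum|c_i|=\cosh\sqrt\eta\le1+\eta$.

Apply the affine map that sends $z$ to $1$ and $-1$ to $\Lambda$. The images $x_i$ of the nodes lie in $[1,\Lambda]$ and are at least $\Lambda\tanh^2(\sqrt\eta/(2t))\ge\Lambda'$. The measures

$$\sum_{i\text{ even}}c_i\delta_{x_i}\qquad\text{and}\qquad\delta_1+\sum_{i\text{ odd}}|c_i|\delta_{x_i}$$

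agree in their moments of orders $0,\dots,t$. Normalize them to probability measures $\pi^{\rm near}$ and $\pi^{\rm far}$. The latter has mass at most $\eta$ away from $1$. In each case, let $\xi$ take the value $x\ge1$ with probability $(1-\eta)\pi(x)/x$, and the value $0$ otherwise. □

A *table* is a distribution on $[q_1]\times[q_2]$ with uniform marginals.

**Lemma 3.** *Fix $s\in(0,1)$, let the integer $R$ tend to infinity, and put $\ell=\ln R$. Consider either of the following settings:*

1. *$q_1=q_2=\lfloor\sqrt R\rfloor$, with interactive protocols of at most $R^{s/2}$ bits;*
2. *$q_1=\lfloor R^{(1-s)/2}\rfloor$ and $q_2=\lfloor R^{(1+s)/2}\rfloor$, with one message of at most $R^s$ bits from Alice.*

*There are two random tables, near and far, that with probability $1-o(1)$ satisfy $V\le(s+o(1))\ell$ and $V\ge(1-o(1))\ell$, respectively. Give Alice the first coordinates and Bob the second coordinates of any number of independent samples from the table. Then the acceptance probabilities of any protocol in the two cases differ by $O(1/R)$.*

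**Proof.** Apply Lemma 2 with $\eta=1/\ell$, $t=\lceil3\ell\rceil$ and $\Lambda=R^{(1-s)/2}/\ell^5$. Note that $\Lambda\le q_1/\ell^4$. Put $p_i=1/q_i$. For an array of independent entries $\xi_{vw}$ of the chosen type, let

$$W(x,y)=1+\sum_{v,w}\xi_{vw}\,(\mathbf 1_{x=v}-p_1)(\mathbf 1_{y=w}-p_2).$$

Every row and column of $W$ has average $1$. The table is $W/(q_1q_2)$ if $W\ge0$, and is uniform otherwise.

By the Chernoff bound, all row and column averages of $\xi$ are within $\eta/6$ of $1-\eta$, except with probability $e^{-\Omega(\ell^2)}$. This remains true for any mixture of near and far entries, and with one entry set to zero. On this event, expanding the definition of $W$ gives

$$\xi_{xy}+\eta/2\le W(x,y)\le\xi_{xy}+3\eta/2.\tag{6}$$

*Distances.* We have $V=\ln(q_1q_2)-2I$, where the mutual information $I$ is the average of $W\ln W$. In the near case, (6) gives $W\ln W\ge\xi\ln\Lambda'-1$, so $I\ge(1-s)\ell/2-O(\ln\ell)$. In the far case, it gives

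$$W\ln W\le2\ln2+2\xi\,\mathbf 1(\xi>1)\ln(2\Lambda).$$

The right side has expectation $O(1)$, so $I\le\ln\ell$ with probability $1-o(1)$.

*Indistinguishability.* Change the entries from near to far one at a time. Consider the step for $(v,w)$, and fix all other entries. Let $W_0$ be the array obtained with $\xi_{vw}=0$. At a cost of $e^{-\Omega(\ell^2)}$, we may assume $W_0\ge\eta/2$. With $a=\mathbf 1_{x=v}$ and $b=\mathbf 1_{y=w}$,

$$W=\Big(W_0-\frac\eta2\Big)+\frac\eta2\,(1+\theta\bar a\bar b),\qquad\theta=2\ell(1-p_1)(1-p_2)\,\xi_{vw}\in[0,2\ell\Lambda].$$

Both parts are nonnegative, since $\ell\Lambda p_1=o(1)$. The table is thus a mixture whose weights and first component do not depend on $\xi_{vw}$.

Condition on which samples come from the first component, and on their values. For every other sample, given $(a,b)$, the values $x$ and $y$ are independent and uniform on their allowed sets. The players can therefore generate them from $a$ and $b$ with private coins. Fix these coins and the coins of the protocol.

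This expresses the acceptance probability as an average of polynomials $\Phi(\theta)$ from Lemma 1. In both settings $c\ell\Lambda p=o(1)$, so these polynomials have modulus at most $3$ on the disc $|\theta|\le4\ell\Lambda$. By Cauchy's estimate, the coefficient of $\theta^i$ has modulus at most $3(4\ell\Lambda)^{-i}$.

Terms of degree at most $t$ have the same expectation for near and far $\xi_{vw}$. The remaining terms change the expectation by at most $3\cdot2^{-t}\le3R^{-2}$. Summing over at most $R$ entries proves the lemma. □

The last two proofs use two further observations.

*Empirical entropies.* Take $R$ samples $z_i$ from a distribution $P$ on at most $R$ points. The empirical entropy is the average of $\ln(1/P(z_i))$ minus $\mathrm{KL}(\hat P\|P)$. The first term has mean $H(P)$ and variance $O(\ell^2/R)$. The second is nonnegative and has expectation at most $\mathbb E\chi^2(\hat P\|P)\le1$. Hence the empirical and true values of $V$ differ by $o(\ell)$ with probability $1-o(1)$.

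*Padding.* Set $R=\lfloor Q^2/\ln^3Q\rfloor$. Given a *core* dataset with $O(R)$ instances, extend it to $d/2$ instances. On the new instances all features agree, and they take two fresh values as evenly as possible. Then duplicate every instance, giving the two copies opposite class labels.

All relevance terms now vanish. The core has mass $\zeta=O(\ln^{-3}Q)$. Every pair of features has joint entropy $\ln2+o(1)$, and its value of $V$ is $\zeta$ times the value on the core. Therefore

$$\mathrm{Dist}=(1+o(1))\,\frac{\lambda\zeta}{\ln2}\,V_{\rm core}.\tag{7}$$

Below, we apply Lemma 3 with a fixed $s'\in(s,\min(1,s+\epsilon/4))$. Then $R^{s'/2}>Q^s+1$ for large $Q$, and $R^{s'}>d^s$ when $q=d$. Our features take $O(q_2)$ values. This is at most $q$ in setting 1, and also in setting 2 when $q=d$.

**Proof of Theorem 3.** Use $R$ samples from a near or far table as the core. By (7), with probability $1-o(1)$ the near distance is at most $s'+o(1)$ and the far distance is at least $1-o(1)$, in a common unit. An estimate with ratio $s+\epsilon>s'$ distinguishes the two cases with advantage $1/3-o(1)$. This contradicts Lemma 3. □

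**Proof of Theorem 4(a).** Choose a uniform $k$-subset $J\subseteq[n]$. Draw $n$ independent tables, with table $i$ far if $i\in J$ and near otherwise. The core has $n$ blocks, which use disjoint sets of values. Block $i$ consists of $R$ samples from table $i$. In this block, feature $i$ takes the first coordinate and all other features take the second.

Let $V_i$ be the empirical value of $V$ between the two coordinates in block $i$. Then features $i$ and $i'$ have $V_{\rm core}=(V_i+V_{i'})/n$. By (7), with probability $1-o(1)$, every $k$-set $S$ satisfies

$$\mathrm{Div}(S)/\mathrm{OPT}\le s'+|S\cap J|/k+o(1).$$

Changing the type of table $i$ changes the distribution of the output by $o(1)$ in total variation. To see this, generate the other blocks with shared coins, let Alice simulate machine $i$, and let Bob simulate everyone else. Lemma 3 then applies to every test of the output. A one-round protocol becomes a single message from Alice, so setting 2 applies to it.

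After $k$ such changes all tables are near, and the output is independent of $J$. Hence $\mathbb E|S\cap J|\le k^2/n+o(1)$ in the original experiment. The ratio is at most $s'+k/n+o(1)$. □

**Proof of Theorem 4(b).** Let $M=\lceil8k^2/\epsilon\rceil$ and $m_0=\lceil8M^2C^2/\epsilon\rceil$; we may assume $\epsilon\le1$. Put $r=\lfloor\sqrt R\rfloor$. Choose a uniform $k$-subset $J\subseteq[M]$. Draw $M$ independent tables in setting 1, with table $i$ far exactly when $i\in J$.

For each of $R$ core instances, draw a hidden uniform $Y\in[r]$. Given $Y$, draw $X_1,\dots,X_M$ independently, so that $(X_i,Y)$ follows table $i$. The features are $X_1,\dots,X_M$, together with $n-M$ features that are constant on the core.

With probability $1-o(1)$, the values of $V_{\rm core}/\ln r$ are as follows.

- Two constant features have value $0$. A constant feature and an $X_i$ have value at most $1$.
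- For $i,i'\notin J$, the value is at most $4s'+o(1)$, by the triangle inequality through $Y$.
- For distinct $i,i'\in J$, the value is $2-o(1)$, since the underlying distribution satisfies $I(X_i;X_{i'})\le I(X_i;Y)=o(\ell)$.

In these units, $\mathrm{OPT}\ge k(k-1)-o(1)$. A set that avoids $J$ and contains $j$ of the $X_i$ has diversity at most $j(k-j)+2s'j(j-1)+o(1)$. Its ratio is therefore at most $f_k(2s')+o(1)$.

Except with probability $M^2C^2/m\le\epsilon/8$, no machine receives two different $X_i$. Fix such a placement. To change the type of table $i$, let Alice simulate the machines that hold $X_i$. Their other features are fixed and known. Bob holds $Y$, generates all the other $X_{i'}$, and simulates the remaining machines. By Lemma 3, the distribution of the output changes by $o(1)$.

As in (a), we may pass to the experiment in which all tables are near. It follows that the output meets $J$ with probability at most $k^2/M+o(1)\le\epsilon/8+o(1)$. Since $f_k$ is 1-Lipschitz, the expected ratio is at most

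$$f_k(2s')+\epsilon/4+o(1)<f_k(2s)+\epsilon.\qquad\square$$
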